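# When Is the Reduced Jacobian Method Finite on Linear Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract** The reduced Jacobian method (RJM) of El Maghri and Elboulqe damps the decrease of each nonbasic variable by a weight $\phi$ of that variable. We ask whether it solves multiobjective linear programs exactly. We work on a nondegenerate polytope, take full steps to the boundary and, whenever a new basis is needed, maximize the smallest basic variable. If $\phi$ is continuous with a positive finite slope at zero, as in Wolfe's continuous scheme, we prove that RJM stops at a weakly efficient point, for any number of objectives. The number of iterations has a (nonexplicit) bound independent of the starting point. Among the power weights $t^p$, $p\ge 0$, only Wolfe's two schemes $p=0$ and $p=1$ are finite on all such problems. For every $p>1$, RJM can run forever with two objectives. For every $0<p<1$, it can converge to a point that is not weakly efficient with four objectives. With Wolfe's weights, a basis-free form of the method is finite on every polytope, degenerate or not.

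**Keywords** Multiobjective linear programming · Reduced Jacobian method · Finite termination · Affine scaling · Jamming

**Mathematics Subject Classification** 90C29 · 90C05 · 90C52

## 1 Introduction

A basic test for a constrained descent method is its behavior on linear programs. Some methods solve them in finitely many iterations, while others only approach a solution. The reduced Jacobian method (RJM), by which El Maghri and Elboulqe [1] extended Wolfe's reduced gradient method [2] to several objectives, has features of both kinds. Like the simplex method, it uses a basis and can step to the boundary. Like an interior method, it slows down each decreasing variable $x_i$ by a factor $\phi(x_i)$.

The convergence results for RJM and its variants [1,3,4] are asymptotic. Yet the experiments in [1], on nonlinear problems, report averages between 0.84 and 3.21 iterations. This suggests asking whether RJM is exact at least for linear objectives, and whether the answer depends on $\phi$.

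Finite termination is known for several related methods. For one objective, Kallio and Porteus [5] studied finite methods of reduced gradient type, and Chang and Murty [6] a finite steepest descent method. Proximal methods are finite under weak sharpness [7,8], and there is a multiobjective counterpart [9]. The usual arguments draw the directions from a finite list, or rely on a projection or a proximal step. Neither is available for RJM with a continuous $\phi$. Its combination of reduced gradients varies with the current point, so a variable sent to zero may become positive again without any basis change.

Wolfe's continuous scheme $\phi(t)=t$ is closer to affine scaling, in the one-sided form used by Coleman and Li [10]. In that field, long steps are a known source of trouble. Dikin's method converges when it moves at most $2/3$ of the way to the boundary [11], and can fail with the fraction $0.999$ [12].

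We show that RJM with full steps is nevertheless finite on nondegenerate polytopes, under a natural basis rule, when $\phi$ is continuous with a positive finite slope at zero (Theorem 4.1). Nothing is assumed about the linear objectives, and the bound is uniform in the starting point. A basis-free form needs no nondegeneracy (Theorem 4.2). We then prove that finiteness fails for every power weight other than Wolfe's two (Theorem 5.1). To our knowledge these results are new, apart from the easy case of the discontinuous scheme. This includes Theorem 4.2 for a single objective.

Our proof borrows some ideas from interior methods. We use a ratio of cost to mass, in the spirit of the local potential functions of [11]. We use Hoffman's bound [13], as Tseng and Luo [14] did for affine scaling. We also split the variables at a gap, in a way reminiscent of the layers of Vavasis and Ye [15].

## 2 RJM for Linear Objectives

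Let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ be nonempty and bounded, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. Given $C\in\mathbb R^{r\times n}$, consider

$$\text{(MOLP)}\qquad \text{Min } Cx\quad\text{subject to}\quad x\in S .$$

A point $x\in S$ is *weakly efficient* if no $x'\in S$ satisfies $Cx'<Cx$ componentwise. The polytope $S$ is *nondegenerate* if each $x\in S$ has a basis $B$ with $x_B>0$. We write $N$ for the complement of $B$, $\|\cdot\|$ for the maximum norm, $\lfloor\cdot\rfloor_\pm$ for the positive and negative parts, and $\Lambda$ for the unit simplex of $\mathbb R^r$.

### 2.1 RJM Direction

A *weight* is a function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. The *power weights* are $\phi_p(t)=t^p/p$ for $p>0$, and the characteristic function $\phi_0$ of $]0,+\infty[$. The range $0\le p\le1$ is proposed in [1], and $\phi_0,\phi_1$ give Wolfe's discontinuous and continuous schemes. Our main hypothesis, satisfied by $\phi_1$, is

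$$(\mathcal W)\qquad \phi \text{ is continuous, and } \lim_{t\downarrow0}\phi(t)/t \text{ exists in } ]0,+\infty[ .$$

For $U\in\mathbb R^{r\times\ell}$ and $x\in\mathbb R^\ell_+$, the direction subproblem of [1] is, up to a factor $2$,

$$(\mathcal P_x)\qquad \theta(x):=\min_{\lambda\in\Lambda}\ \sum_{i=1}^{\ell}\Big(\lfloor u_i\rfloor_-^2+\phi(x_i)\lfloor u_i\rfloor_+^2\Big),\qquad u=U^{\mathrm T}\lambda .$$

The direction associated with $u$ is

$$d_i=\lfloor u_i\rfloor_--\phi(x_i)\lfloor u_i\rfloor_+\qquad(i=1,\dots,\ell).\tag{1}$$

**Lemma 2.1**

(i) *A vector $\lambda\in\Lambda$ solves $(\mathcal P_x)$ iff $(Ud)_j\le u\cdot d$ for all $j$. In that case $u\cdot d=-\theta(x)$, and $(Ud)_j=-\theta(x)$ whenever $\lambda_j>0$.*

(ii) *All solutions of $(\mathcal P_x)$ give the same $d$, and $d=0$ iff $\theta(x)=0$.*

*Proof* (i) By (1), the objective of $(\mathcal P_x)$ equals $-u\cdot d$. The equivalence is then [1, Lemma 3.2]. The last assertion follows from $\lambda\cdot Ud=u\cdot d$.

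(ii) For two solutions, (i) gives $(u-u')\cdot(d-d')\ge0$. Since $d_i$ is a nonincreasing function of $u_i$, each term of this product is nonpositive. So each term vanishes, and $d=d'$. The last equivalence is clear from (1). □

### 2.2 The Algorithm Outline

We start the Armijo search at the largest feasible steplength $t_f$, as suggested in [1, Sect. 4.1] and done in the experiments of [1]. For linear objectives this step is always accepted. The choice of a nondegenerate basis is left open in [1], and we specify it in Step 1. Some restriction on the bases is already needed for convergence (see [4, Sect. 5.2]).

**Full-step RJM**, started at $x\in S$:

- **Step 1.** Choose a basis $B$ maximizing $\min_{i\in B}x_i$. Set $U=C_N-C_BA_B^{-1}A_N$.
- **Step 2.** Solve $(\mathcal P_{x_N})$ and compute $d_N$ by (1). If $d_N=0$, stop.
- **Step 3.** Set $d_B=-A_B^{-1}A_Nd_N$, $t_f=\min\{-x_i/d_i: d_i<0\}$ and $x:=x+t_fd$.
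- **Step 4.** If a basic variable has vanished, go to Step 1. Otherwise go to Step 2.

If $S$ is nondegenerate, then $x_B>0$ in Step 2, and $d_N=0$ iff $x$ is weakly efficient [1, Theorem 2.1 and Proposition 3.1]. Between basis changes, the nonbasic variables follow a run in the following sense.

**Definition 2.1** A *run* of $U$ is a sequence $x^0,x^1,\dots$ in $\mathbb R^\ell_+$ with $x^{k+1}=x^k+t_kd^k$, where $d^k\ngeq0$ comes from a solution of $(\mathcal P_{x^k})$, and $t_k$ is the largest steplength preserving nonnegativity. Its *length* is its number of steps.

Each step of a run *annihilates* some variable, that is, sends it from a positive value to $0$. For $r=1$ that variable stays at $0$, so runs have length at most $\ell$. This argument fails for $r\geq 2$.

*Example 2.1* Let $\phi=\phi_1$, and let $U$ have rows $(0,3,-12)$ and $(2,1,18)$. At $x^0=(135,90,1)$, Lemma 2.1 gives $u=(1,2,3)$, so $x^1=(90,30,0)$. At $x^1$ it gives $u=(18,51,-6)/23$, and the third variable becomes positive again.

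*Remark 2.1* Dividing all variables by $\alpha>0$ turns the iterates for $\phi$ into iterates for $t\mapsto\phi(\alpha t)$, with the same directions. So we may take the limit in $(\mathcal W)$ equal to $1$, and replace $\phi_p(t)$ by $t^p$ when $p>0$.

## 3 RJM with a Fixed Basis

We fix $U$ and $R>0$, and consider only points and runs in $[0,R]^\ell$. Until Theorem 3.1, we assume $(\mathcal W)$ with limit $1$. The plan is to show that, if arbitrarily long runs exist, then the relative rates of decrease of the variables can be made almost constant, one variable after another. Almost constant rates leave room for only $\ell$ steps.

### 3.1 Rates of Decrease

Let $h(t)=\phi(t)/t$, with $h(0)=1$. Given $x$ and an optimal $u$, put

$$a_i=h(x_i)\lfloor u_i\rfloor_+,\qquad \mu_i=\lfloor u_i\rfloor_-,\qquad \omega=\max\{a_i: x_i>0\},$$

with $\omega=0$ if $x=0$. Then $d_i=\mu_i-a_ix_i$ and $a_i\mu_i=0$. A step $x\to x^+$ of a run has steplength $1/\omega$, and

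$$\omega\,x_i^+=(\omega-a_i)x_i+\mu_i .\tag{2}$$

Let $M\ge1$ bound all the $a_i$ and the absolute values of the entries of $U$. We have

$$\|a-u\|\to0\quad\text{as}\quad\theta(x)\to0,\quad\text{uniformly on }[0,R]^\ell.\tag{3}$$

Indeed, if $u_i\le0$, then $|a_i-u_i|\le\sqrt{\theta(x)}$. If $u_i>0$, then $|a_i-u_i|=|h(x_i)-1|u_i$, and $\phi(x_i)u_i^2\le\theta(x)$ forces $x_i$ or $u_i$ to be small.

The next lemma replaces approximate values of the rates by exact ones.

**Lemma 3.1** *For each finite set $V\subset\mathbb R_+$, there are $H\ge1$ and $\eta>0$ with the following property. Let $\lambda\in\Lambda$, $a\in\mathbb R_+^\ell$, $I\subseteq\{1,\dots,\ell\}$, $c\in V^I$ and $\rho\le\eta$ satisfy*

$$\|a-U^{\mathrm T}\lambda\|\le\rho,\qquad\|a_I-c\|\le\rho .$$

*Then there is $\bar\lambda\in\Lambda$, with support contained in that of $\lambda$, such that $\bar u=U^{\mathrm T}\bar\lambda$ satisfies*

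$$\bar u\ge0,\qquad \bar u_I=c,\qquad\|\bar u-a\|\le H\rho .$$

*Proof* Consider the system $U^{\mathrm T}\bar\lambda\ge0$, $(U^{\mathrm T}\bar\lambda)_I=c$ on the smallest face of $\Lambda$ containing $\lambda$. The point $\lambda$ violates it by at most $2\rho$. Only finitely many such systems occur. For an inconsistent one, the violation has a positive minimum on the compact face, so a small $\eta$ excludes it. For a consistent one, Hoffman's theorem [13] bounds the distance to the solution set by a constant times the violation. □

**Lemma 3.2** *There is $\omega_*>0$ such that $\theta(x)>0$ and $\|a-u\|\le\omega_*$ imply $\omega>\omega_*$.*

*Proof* Let $\omega_*$ be the number $\eta$ of Lemma 3.1 for $V=\{0\}$. If $\omega\le\omega_*$, that lemma yields $\bar u\in U^{\mathrm T}\Lambda$ which is nonnegative and vanishes on the support of $x$. Then $\theta(x)=0$. □

**Definition 3.1** Let $E\subseteq\{1,\dots,\ell\}$ and $c\in\mathbb R_+^E$. A step is *$\varepsilon$-close* to $(E,c)$ if $\|a-u\|\le\varepsilon$ and $\|a_E-c\|\le\varepsilon$. A run is $\varepsilon$-close if all its steps are. The pair $(E,c)$ is *persistent* if, for every $\varepsilon>0$, there are arbitrarily long runs $\varepsilon$-close to it.

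### 3.2 A Potential Inequality

Fix a persistent pair $(E,c)$, and let $J$ be the complement of $E$. Write $|x|_T=\sum_{i\in T}x_i$. By Lemma 3.1, the polytope

$$P=\{v\in U^{\mathrm T}\Lambda:\ v\ge0,\ v_E=c\}$$

is nonempty. Define

$$w(x)=\min_{v\in P}\ v_J\cdot x_J,\qquad\text{so that}\qquad 0\le w(x)\le M|x|_J .$$

The following inequality has no additive error term. It therefore remains useful however small $x_J$ is compared with $x_E$.

**Lemma 3.3** *Let $s\in[0,M]$ and $g(x)=w(x)-s|x|_J$. For every sufficiently small $\delta>0$, there are $\varepsilon,\gamma>0$ such that every step $\varepsilon$-close to $(E,c)$ satisfies*

$$\omega\,g(x^+)\le(\omega-s)\,g(x)-2\delta\,|g(x)|-\gamma\,|x|_D-\frac s2\,|\mu|_J,\tag{4}$$

*where $D=\{i\in J:|a_i-s|>\delta\}$.*

*Proof* It suffices to find, for every $\delta>0$, numbers $\varepsilon(\delta),\gamma(\delta)>0$ such that $\varepsilon(\delta)$-close steps satisfy

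$$\omega\,g(x^+)\le(\omega-s)\,g(x)-\gamma(\delta)\big(|g(x)|+|x|_D\big)-\frac s2|\mu|_J.\tag{5}$$

Indeed, for $\delta\le\gamma(1)/4$, averaging the inequalities (5) for $1$ and for $\delta$ gives (4).

Take $H,\eta$ from Lemma 3.1 for $V=\{c_i:i\in E\}\cup\{s\}$. Choose $0<\delta_0\le\min(\delta,\eta)$, with $\delta_0\le s$ if $s>0$. Put $\delta_j=\delta_0/(2H)^j$ and $\varepsilon(\delta)=\delta_{\ell+1}$.

Consider an $\varepsilon(\delta)$-close step. One of the $\ell+1$ intervals $]\delta_{j+1},\delta_j]$, $0\le j\le\ell$, contains none of the numbers $|a_i-s|$, $i\in J$. For this $j$, let

$$T=\{i\in J:|a_i-s|>\delta_j\}\supseteq D .$$

Lemma 3.1, with $\rho=\delta_{j+1}$ and $I=E\cup(J\setminus T)$, gives $\bar u\in P$ such that $\bar u_i=s$ on $J\setminus T$ and $\|\bar u-a\|\le\delta_j/2$. Consequently,

$$(a_i-s)(\bar u_i-s)\ge\frac{\delta_\ell^2}2\quad(i\in T),\qquad(\bar u_i-s)\mu_i\le-\frac s2\mu_i\quad(i\in J).\tag{6}$$

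For the second inequality, note that $\mu_i>0$ implies $a_i=0$. Then $\bar u_i\le\delta_j/2\le s/2$ if $s>0$, while $i\notin T$ and $\bar u_i=0$ if $s=0$. Also, the number $G=\sum_{i\in J}(\bar u_i-s)x_i$ satisfies

$$g(x)\le G,\qquad|G|\le M|x|_T .$$

Let $v\in P$ attain $w(x)$. By Lemma 2.1(i) and the condition on the support of $\bar\lambda$, we have $v\cdot d\le-\theta(x)=\bar u\cdot d$. Since $v_E=\bar u_E$, it follows that $v_J\cdot d_J\le\bar u_J\cdot d_J$. Using $w(x^+)\le v_J\cdot x^+_J$ and then (6), we get

$$\begin{aligned}\omega\big(g(x^+)-g(x)\big)&\le\sum_{i\in J}(\bar u_i-s)\big(\mu_i-sx_i-(a_i-s)x_i\big)\\&\le-\frac s2|\mu|_J-s\,g(x)-\Big[s\big(G-g(x)\big)+\frac{\delta_\ell^2}2|x|_T\Big].\end{aligned}$$

If $s>0$, then $|g(x)|\le(G-g(x))+M|x|_T$. If $s=0$, then $0\le g(x)\le M|x|_T$. In both cases the bracket is at least a positive constant times $|g(x)|+|x|_D$, which proves (5). □

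### 3.3 Length of the Runs

**Proposition 3.1** *If $(E,c)$ is persistent, then $J\ne\emptyset$, and there are $i\in J$ and $s\ge0$ such that $(E\cup\{i\},(c,s))$ is persistent.*

*Proof* *Choice of $s$.* Let $\varepsilon\le\omega_*$ be smaller than every positive $c_i$, and consider an $\varepsilon$-close run. If $i\in E$ and $c_i>0$, then $\mu_i=0$ throughout, so $x_i$ is annihilated at most once. If $c_i=0$, then $a_i\le\varepsilon<\omega$ by Lemma 3.2, so $x_i$ is never annihilated. Hence all steps but at most $\ell$ annihilate a variable of $J$. In particular, $J\ne\emptyset$.

Say that a run has *order* $K$ if it has length $K$, is $1/K$-close to $(E,c)$, and satisfies $|x^k|_J>0$ for $k<K$. By cutting long runs, we obtain runs of every order. Let $s_K$ be the infimum of $w(x^0)/|x^0|_J$ over the runs of order $K$. Truncation shows that $(s_K)$ is nondecreasing. Let $s\in[0,M]$ be its limit.

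*Choice of a run.* Fix $\delta<\omega_*$ as in Lemma 3.3, with $\delta<s$ if $s>0$, and take the corresponding $\varepsilon,\gamma$. Let $H,\eta$ be as in the proof of that lemma. Choose $\Gamma\ge M/\gamma$, with $\Gamma\ge2/s$ if $s>0$, and then $0<\nu<\min\{\delta/2,\,1/(\ell\Gamma)\}$. Let $K$ be any integer so large that

$$s_K\ge s-\nu,\qquad 1/K\le\min\{\varepsilon,\eta,\delta/(2H)\}.$$

Take a run of order $3K$ with $w(x^0)\le(s+\nu)|x^0|_J$. Write $g_k=g(x^k)$, and $\omega_k,D_k$ for the values of $\omega,D$ at step $k$. Every $x^k$ with $k\le2K$ starts a run of order $K$, so

$$g_0\le\nu|x^0|_J,\qquad g_k\ge-\nu|x^k|_J\quad(k\le2K).\tag{7}$$

By Lemma 3.1, some point of $P$ lies within $\delta/2$ of $a^k$. Thus $w(x^k)\le(\omega_k+\delta/2)|x^k|_J$. Together with (7) and Lemma 3.2, this gives

$$\omega_k\ge s-\delta,\qquad\omega_k>\delta\qquad(k\le2K).\tag{8}$$

We now find an index $i\in J$ that stays outside $D_k$ during $K$ consecutive steps.

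*Case 1: $s=0$, or $g_k>0$ for all $k\le K$.* In either situation $g_k\ge0$ for $k\le K$, and (4) yields

$$0\le\omega_kg_{k+1}\le(\omega_k-s-2\delta)g_k-\gamma|x^k|_{D_k}\qquad(k<K).\tag{9}$$

The number $q_k=\omega_k-s-\delta$ is positive, by (8) if $s=0$ and by (9) otherwise. Let $x_i^0$ be a largest component of $x_J^0$. By (7), $x_i^0>\Gamma g_0$.

Suppose that $x_i^k>\Gamma g_k$ for some $k<K$. By (9), $|x^k|_{D_k}\le\Gamma g_k$, so $i\notin D_k$. Then (2) and (9) give

$$\omega_kx_i^{k+1}\ge q_kx_i^k>\Gamma q_kg_k\ge\Gamma\omega_kg_{k+1}.$$

By induction, $i\notin D_k$ for $0\le k<K$.

*Case 2: $s>0$, and $g_k\le0$ for some $k\le K$.* Put now $q_k=\omega_k-s+2\delta$, which is positive by (8). By (4), $g_k\le0$ implies $g_{k+1}\le0$ for $k<2K$. So $g_k\le0$ for $K\le k\le2K$, and

$$\omega_k|g_{k+1}|\ge q_k|g_k|+\gamma|x^k|_{D_k}+\frac s2|\mu^k|_J\qquad(K\le k<2K).\tag{10}$$

Let $x_i^{2K}$ be a largest component of $x_J^{2K}$. By (7), $x_i^{2K}>\Gamma|g_{2K}|$.

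Suppose that $x_i^{k+1}>\Gamma|g_{k+1}|$ for some $K\le k<2K$. If $i$ belonged to $D_k$, then (2) and (10) would give

$$\omega_kx_i^{k+1}\le Mx_i^k+\mu_i^k\le\Gamma\omega_k|g_{k+1}|,$$

a contradiction. So $i\notin D_k$, whence $a_i^k\ge s-\delta>0$ and $\mu_i^k=0$. Therefore

$$q_kx_i^k\ge\omega_kx_i^{k+1}>\Gamma\omega_k|g_{k+1}|\ge\Gamma q_k|g_k| .$$

By backward induction, $i\notin D_k$ for $K\le k<2K$.

In both cases we have a run of length $K$ that is $\delta$-close to $(E\cup\{i\},(c,s))$. Let $\delta\to0$ and $K\to\infty$. Some index $i$ occurs infinitely often, and it has the required property. □

**Theorem 3.1** *Let $\phi$ satisfy $(\mathcal W)$, or let $\phi=\phi_0$. For every matrix $U$ and every $R>0$, the lengths of the runs of $U$ in $[0,R]^\ell$ are bounded.*

*Proof* Assume $(\mathcal W)$, and suppose that there are arbitrarily long runs. Each step lowers the first component of $Ux$ by at least $\theta(x)/M$. Hence $\sum_k\theta(x^k)$, taken over the steps of a run, has a bound common to all runs. For each $\varepsilon>0$, only boundedly many steps of a run can have $\theta>\varepsilon$, so there are arbitrarily long runs with $\theta\le\varepsilon$ at every step. By (3), the pair with $E=\emptyset$ is persistent. Applying Proposition 3.1 $\ell$ times gives a persistent pair with $J=\emptyset$, which contradicts the same proposition.

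For $\phi_0$, the classical argument applies. Let $\lambda$ solve $(\mathcal P_x)$. When $x$ is replaced by $x^+$, no term of the objective at $\lambda$ increases, and the positive term of an annihilated variable disappears. So $\theta(x^+)<\theta(x)$. Since $\theta$ depends only on the support of $x$, runs have length less than $2^\ell$. □

## 4 Finite Termination

### 4.1 Basis Changes

**Theorem 4.1** *Let $S$ be a nondegenerate polytope, and let $\phi$ satisfy $(\mathcal W)$ or be $\phi_0$. There is an integer $K^*$, depending only on $A,b,C,\phi$, such that full-step RJM stops at a weakly efficient point of (MOLP) after at most $K^*$ iterations, from every starting point in $S$.*

*Proof* Call *phase* the iterations performed after one execution of Step 1 and before the next one, if any. Except possibly for the last, the steps of a phase form a run in the nonbasic variables. Since there are finitely many bases, Theorem 3.1 gives $K\geq1$ such that every phase has at most $K$ steps.

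There is $\alpha>0$ such that every step satisfies $\theta\ge\alpha$ or $t_f\le1/\alpha$. Under $(\mathcal W)$ this follows from (3) and Lemma 3.2. For $\phi_0$ it holds because $\theta$ takes finitely many values. Moreover, $\theta\ge\alpha'\|d\|^2$ for some $\alpha'>0$, since the values $\phi(x_i)$ are bounded on $S$ and $d_B$ is linear in $d_N$. Hence a step with displacement $L=t_f\|d\|$ lowers the first objective by at least

$$t_f\,\theta\ge\min\big\{\sqrt{\alpha\alpha'}\,L,\ \alpha\alpha'L^2\big\}.$$

By nondegeneracy and compactness, the number $\beta=\min_{x\in S}\max_B\min_{i\in B}x_i$ is positive. A phase ending with a basis change brings a variable from at least $\beta$ to $0$, so it contains a step with $L\ge\beta/K$. It thus lowers the first objective by a fixed positive amount. As that objective is bounded on $S$, the number of phases is bounded. □

### 4.2 A Basis-Free Form

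Nondegeneracy was needed only for the bases. We can avoid them by moving the equality constraints into the subproblem. At $x\in S$, solve

$$\min_{\lambda\in\Lambda,\ v\in\mathbb R^m}\ \sum_{i=1}^n\Big(\lfloor u_i\rfloor_-^2+\phi(x_i)\lfloor u_i\rfloor_+^2\Big),\qquad u=C^{\mathrm T}\lambda+A^{\mathrm T}v .\tag{11}$$

Define $d\in\mathbb R^n$ by (1). Stop if $d=0$, and otherwise set $x:=x+t_fd$.

**Theorem 4.2** *Let $\phi$ satisfy $(\mathcal W)$ or be $\phi_0$. For every nonempty polytope $S$, degenerate or not, this method is well defined. It stops at a weakly efficient point after a number of iterations bounded independently of the starting point in $S$.*

*Proof* Replace $\phi(x_i)$ by $\phi(x_i)+\varepsilon$ in (11). The objective becomes coercive in $v$, and a minimizer satisfies $A\Delta u=0$ for some positive diagonal matrix $\Delta$. Thus

$$v=-(A\Delta A^{\mathrm T})^{-1}A\Delta\,C^{\mathrm T}\lambda .$$

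By the theorem of Stewart [16] and Todd [17], the matrices $(A\Delta A^{\mathrm T})^{-1}A\Delta$ are bounded uniformly over all positive diagonal $\Delta$. Letting $\varepsilon\downarrow0$, we see that (11) has a solution with $v$ in a cube independent of $x$.

Let the rows of $U$ be the vectors $C^{\mathrm T}\lambda+A^{\mathrm T}v$, where $\lambda$ and $v$ range over the vertices of $\Lambda$ and of this cube. Then $d$ is the direction of $(\mathcal P_x)$ for $U$. Lemma 2.1(ii), applied with larger cubes, shows that every solution of (11) gives this same $d$.

Optimality in $v$ means $Ad=0$. So the iterates stay in $S$, and a nonzero $d$ has a negative component because $S$ is bounded. The iterates thus form a run of $U$, and Theorem 3.1 applies. At the final point, $u\ge0$ and $u\cdot x=0$. Hence $x$ minimizes $\lambda\cdot Cx$ over $S$, and is weakly efficient. □

*Remark 4.1* For $r=1$ and $\phi=\phi_1$, this is a one-sided affine scaling method for linear programming. On any polytope it reaches an exact optimum, with no rounding phase and no anticycling rule.

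## 5 The Other Power Weights

By Remark 2.1, we take $\phi(t)=t^p$. Both counterexamples use the following construction.

**Lemma 5.1** *Let $u(\xi)=c+L^{\mathrm T}\xi$, with $c\in\mathbb R^\ell$ and $L\in\mathbb R^{(r-1)\times\ell}$. Let $x^k\ge0$ and $\xi^k$ be bounded sequences, and let $d^k$ be given by (1) with $x^k$ and $u(\xi^k)$. Suppose that $Ld^k=0$, $d^k\ngeq0$, and $x^{k+1}$ is the last nonnegative point of the ray $x^k+\mathbb R_+d^k$. Then $(x^k)$ is the sequence of nonbasic variables of full-step RJM for some (MOLP) with $r$ objectives on a nondegenerate simplex.*

*Proof* Take as rows of $U$ the values of $u(\cdot)$ at the $r$ vertices of a simplex containing all the $\xi^k$. Then $(Ud^k)_j=c\cdot d^k=u(\xi^k)\cdot d^k$ for every $j$, so $d^k$ is the RJM direction by Lemma 2.1. Put $C=[U\ \ 0]$ and impose $x_1+\dots+x_{\ell+1}=R$. For large $R$, Step 1 selects the slack variable $x_{\ell+1}$, which stays bounded away from $0$. □

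### 5.1 Exponents Larger Than One

**Proposition 5.1** *For every $p>1$, there are a biobjective (MOLP) on a nondegenerate simplex and a starting point from which full-step RJM with $\phi_p$ never stops.*

*Proof* Take the variables $x=(y_1,y_2,z_1,z_2)$ and

$$u(\xi)=\big(1+\alpha\xi,\ 1-\alpha\xi,\ \beta(1+\xi),\ \beta(1-\xi)\big),\qquad L=(\alpha,-\alpha,\beta,-\beta),$$

where, for a small $\bar\rho>0$,

$$\alpha=\frac{1-\bar\rho^{\,p+1}}{1+\bar\rho^{\,p+1}+2(1-\bar\rho)(1-\bar\rho^{\,2})},\qquad\beta=\alpha(1-\bar\rho).$$

For $0<\rho<1$, define

$$\Omega=2\beta\Big(\frac{1-\rho}{1-\bar\rho}\Big)^{p-1},\qquad n_1=\Omega-(1-\alpha),\qquad n_2=\rho\,\Omega-(1+\alpha)\rho^p,\qquad\Phi=\frac{n_1}{n_2}.$$

The choice of $\alpha$ means that $n_1(\bar\rho)=\bar\rho\,n_2(\bar\rho)$. As $\bar\rho\downarrow0$, we have $\alpha\to1/3$ and

$$n_2(\bar\rho)/\bar\rho\to\tfrac23,\qquad n_2'(\bar\rho)\to\tfrac23,\qquad n_1'(\bar\rho)\to-\tfrac23(p-1).$$

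Hence $\Phi'(\bar\rho)\to-\infty$. Fix $\bar\rho$ with $n_2(\bar\rho)>0$ and $\Phi'(\bar\rho)<-1$. Since $\Phi(\bar\rho)=\bar\rho$, there is a compact interval $I\subset\,]0,1[$, centered at $\bar\rho$, on which $0<n_1<n_2$, and whose endpoints are sent by $\Phi$ outside $I$, on opposite sides.

For $\rho\in I$ and small $y>0$, consider the point

$$X(y,\rho)=y\Big(1,\ \rho,\ 0,\ \frac{1-\rho}{1-\bar\rho}\Big),$$

which satisfies $LX(y,\rho)=0$. For $\xi=-1-e$ with small $e>0$, the equation $Ld=0$ reads

$$e\,\big(\beta^2+\beta^2z_2^p+\alpha^2y_1^p+\alpha^2y_2^p\big)=\alpha y^p(n_2-n_1).$$

Its solution is indeed positive and $O(y^p)$. Up to $O(y^p)$, the rates $-d_i/x_i$ of $y_1,y_2,z_2$, divided by $y^{p-1}$, are $1-\alpha$, $(1+\alpha)\rho^{p-1}$ and $\Omega$. Since $n_1,n_2>0$, the full step annihilates $z_2$, and

$$y_j^+=y\big(n_j/\Omega+O(y^p)\big)\qquad(j=1,2).$$

The value $z_1^+$ is determined by $Lx^+=0$. The data are invariant under exchanging the indices $1,2$ and replacing $\xi$ by $-\xi$. Up to this symmetry, the new point is $X(y^+,\rho^+)$, where $0<y^+<y$ and $\rho^+=\Phi(\rho)+O(y^p)$ depend continuously on $(y,\rho)$.

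Fix a small initial $y$, and regard the successive ratios $\rho_k$ as functions of $\rho_0\in I_0:=I$. Suppose that $\rho_0,\dots,\rho_k$ take values in $I$ on a compact interval $I_k$, and that $\rho_k(I_k)=I$. Then $\rho_{k+1}$ is continuous on $I_k$ and takes values on both sides of $I$. So it maps some compact interval $I_{k+1}\subseteq I_k$ onto $I$. Any $\rho_0\in\bigcap_kI_k$ gives an infinite sequence, and Lemma 5.1 applies. □

### 5.2 Exponents Smaller Than One

Here RJM can jam. As in Wolfe's nonlinear example [18], two variables block alternately with summable steplengths. In our example, the alternation is sustained by the discretization error in the motion of the other variables.

**Proposition 5.2** *For every $0<p<1$, there are a (MOLP) with four objectives on a nondegenerate simplex and a starting point from which full-step RJM with $\phi_p$ converges to a point that is not weakly efficient.*

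*Proof* *The data.* The variables are $y\in\mathbb R^4$, $y_5\in\mathbb R$ and $z\in\mathbb R^2$. The parameters in Lemma 5.1 are $\xi\in\mathbb R^2$ and $\xi_3\in\mathbb R$. Let $c=(1,2,3,1)$, let $e_j$ denote the unit vectors, and let $\Pi$ be a $2\times4$ matrix to be chosen. Put

$$u_y=c+\Pi^{\mathrm T}\xi+\xi_3e_4,\qquad u_{y_5}=\xi_3,\qquad u_z=\xi .$$

The condition $Ld=0$ consists of $d_{y_4}+d_{y_5}=0$ and $\Pi d_y+d_z=0$. Let

$$W(y)=\operatorname{diag}\Big(y_1^p,\ y_2^p,\ y_3^p,\ \frac{y_4^p}{1+y_4^p}\Big).$$

For $(y,\xi)$ near $(\mathbf 1,0)$, the choice $\xi_3=-W_{44}(y)(c+\Pi^{\mathrm T}\xi)_4<0$ satisfies the first equation and gives

$$d_y=-W(y)(c+\Pi^{\mathrm T}\xi).$$

We take $y_5=2-y_4$, a relation preserved by the steps, and omit $y_5$ and $\xi_3$ from now on.

The $i$th component of $v(y):=W(y)c$ depends only on $y_i$. Let $v,v',v''$ be the vectors of values and derivatives of these components at $1$. Products of vectors are taken componentwise. The vectors $v$, $v'v$, $v'^2v$, $v''v^2$ are linearly independent. Indeed, the first three components of the first three vectors form a scaled Vandermonde matrix, and

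$$v''v^2-\frac{p-1}p\,v'^2v=-\frac{p(p+1)}{32}\,e_4 .$$

Put $\sigma_1=17/35$ and $\sigma_2=13/35$. Define a $2\times4$ matrix $Z$, of rank $2$, by

$$Zv=Z(v'v)=0,\qquad Z(v'^2v)=(2,-2),\qquad Z(v''v^2)=(-2-2\sigma_2,\ 2+2\sigma_1).$$

Let $Y(\tau,\sigma)=\mathbf 1+\tau v+\frac12(1+\sigma)\tau^2v'v$. By Taylor's formula, for bounded $\sigma$,

$$y=Y(\tau,\sigma)+O(\tau^3)\quad\Longrightarrow\quad Zv(y)=\tau^2(\sigma-\sigma_2,\ \sigma_1-\sigma)+O(\tau^3).\tag{12}$$

Finally, set $\Pi=-(ZW(\mathbf 1)Z^{\mathrm T})^{-1}Z$ and $Q(y)=\Pi W(y)\Pi^{\mathrm T}$. Then $Q(\mathbf 1)$ is invertible and $\Pi=-Q(\mathbf 1)Z$. So the equation $\Pi d_y+d_z=0$ becomes

$$Q(y)\xi=Q(\mathbf 1)Zv(y)+d_z .\tag{13}$$

*A backward step.* Given constants $\varepsilon,\Gamma>0$, call $(y,z)$ a *state of type $j\in\{1,2\}$ and size $\tau>0$* if, for some $\sigma$ and $\zeta>0$,

$$|\sigma-\sigma_j|\le\varepsilon,\qquad\|y-Y(\tau,\sigma)\|\le\Gamma\tau^3,\qquad z=\zeta e_j,\qquad\tau^3/100\le\zeta^{1-p}\le\tau^3 .$$

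We claim that, for suitable $\varepsilon,\Gamma$, every sufficiently small state is reached in one full step from a state of the other type, whose size is larger by a factor in $[7/4,13/4]$.

Let the given state have type $j'=3-j$ and data $y^+,\zeta^+,\tau^+,\sigma^+$. Put $q_1=2$ and $q_2=1$. For $|q-q_j|\le1/4$, set

$$t=q\tau^+,\qquad\tau=(1+q)\tau^+,\qquad\sigma=\frac{q^2+\sigma^+}{(1+q)^2}.$$

A direct computation gives

$$Y(\tau,\sigma)-Y(\tau^+,\sigma^+)=t(v+\tau v'v).\tag{14}$$

If $\sigma^+=\sigma_{j'}$, then $\sigma$ increases strictly with $q$ on this interval and equals $\sigma_j$ at $q_j$. We can thus fix $\varepsilon$ so that, whenever $|\sigma^+-\sigma_{j'}|\le\varepsilon$, we have $\sigma\le\sigma_j-\varepsilon$ at the left endpoint and $\sigma\ge\sigma_j+\varepsilon$ at the right endpoint.

For each $q$, consider in the unknowns $(y,\xi)$ the system formed by (13) and

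$$y=y^++tW(y)(c+\Pi^{\mathrm T}\xi),\qquad d_z=\frac{\zeta^+}t\,e_{j'}-t^{\frac p{1-p}}\lfloor\xi_j\rfloor_+^{\frac1{1-p}}\,e_j .\tag{15}$$

Regard $y^+$, $t$, $\zeta^+/t$ and $t^{p/(1-p)}$ as independent parameters near $(\mathbf 1,0,0,0)$. The system is $\mathcal C^1$. At these parameter values it has the solution $(\mathbf 1,0)$, where its Jacobian is block triangular, with the identity and $Q(\mathbf 1)$ on the diagonal. For small $\tau^+$, the implicit function theorem gives a solution near $(\mathbf 1,0)$, continuous in $q$.

We estimate this solution assuming $\Gamma\tau\le1$, so that the constants in the following list do not depend on $\Gamma$. Note that $d_z=o(\tau^2)+o(\|\xi\|)$ as $\tau\to0$. Using (15) and (13) alternately, we obtain:

- $y=\mathbf 1+O(\tau)$, hence $\xi=O(\tau)$;
- $y=\mathbf 1+\tau v+O(\tau^2)$, hence $Zv(y)=O(\tau^2)$ and $\xi=O(\tau^2)$;
- $\|y-y^+-t(v+\tau v'v)\|\le\Gamma_0\tau^3$ for some constant $\Gamma_0>0$.

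Fix $\Gamma=2\Gamma_0$. Since $(\tau^+/\tau)^3<1/2$, (14) yields $\|y-Y(\tau,\sigma)\|\le\Gamma\tau^3$. Then (12) and (13) give, uniformly in $q$ and in the given state,

$$\xi=\tau^2(\sigma-\sigma_2,\ \sigma_1-\sigma)+o(\tau^2).$$

So $\xi_{j'}+\zeta^+/t$ has opposite signs at the two extreme values of $q$, and we choose $q$ where it vanishes. There, $\sigma=\sigma_j+o(1)$ and $\xi_j=(4/35+o(1))\tau^2$.

Set $\zeta=(t\xi_j)^{1/(1-p)}$. As $3/7\le t/\tau\le1$, the point $(y,\zeta e_j)$ is a state of type $j$ and size $\tau$. At this point, (1) gives

$$d_{z_j}=-\zeta^p\xi_j=-\zeta/t,\qquad d_{z_{j'}}=-\xi_{j'}=\zeta^+/t,$$

in agreement with (15). Thus $Ld=0$, and the step of length $t$ annihilates $z_j$ and reaches the given state. The claim is proved.

*Passage to the limit.* Let the claim hold for sizes up to a small $\bar\tau$. Start from an arbitrarily small state and go backward until the size first exceeds $\bar\tau$. This gives arbitrarily long sequences of full steps, whose $k$th state has size between $\bar\tau(4/13)^k$ and $4\bar\tau(4/7)^k$.

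Along a diagonal subsequence with a fixed initial type, the $k$th points, parameters and steplengths converge for each $k$. The lower bound on $\zeta$ ensures that every limit step still annihilates a variable. The limit is therefore an infinite sequence satisfying the hypotheses of Lemma 5.1. It converges to $y=\mathbf 1$, $z=0$, and $\xi^k\to0$. At this point $Ld=0$ holds with $d_y=-v\ne0$. So the RJM direction is nonzero, and the point is not weakly efficient. □

Combining Theorem 4.1 with Propositions 5.1 and 5.2 gives the classification.

**Theorem 5.1** *Let $p\ge0$. Full-step RJM with the weight $\phi_p$ stops after finitely many iterations, for every (MOLP) on a nondegenerate polytope and every starting point, iff $p\in\{0,1\}$.*

*Remark 5.1* In Proposition 5.2 the basis never changes, and the basic variable stays away from $0$. Hence, when the Armijo search starts at $t_f$, the continuity of $\phi$ assumed in [1, Theorem 4.1] does not ensure that limit points are Pareto critical, even for linear objectives. The proof given there infers a failed Armijo test from $t_k\to0$, whereas here $t_k=t_f\to0$. The later result [4, Theorem 5.1] assumes that $\phi$ is differentiable at $0$, which excludes these weights.

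## 6 Conclusions

For linear objectives on a nondegenerate polytope, full-step RJM with our basis rule is an exact method when the weight is continuous with a positive finite slope at zero. The same holds for Wolfe's discontinuous scheme. Although the power weights interpolate between Wolfe's two schemes, no other power shares this property, and the intermediate ones can even jam.

Two questions remain open. Our bound on the number of iterations comes from a compactness argument, and we do not know whether it can be made to depend only on $n$ and $r$ for $\phi_1$. We also do not know whether fewer than four linear objectives can produce jamming when $0<p<1$.
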